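# A square-root law for the sensor noise tolerated in obstacle tracking: a case study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skouloudis and Megretski showed that a constant-speed agent with one depth beam can follow an unknown obstacle of bounded curvature under some positive level of sensor noise, but left that level open. Take the minimum radius of curvature as the unit of length, let the depth and angle errors be at most $\delta$, and require the distance to the obstacle to settle in $[d_-,d_+]$, where $d_+\le 1/10$. Put
$$\delta_*=\tfrac12\Big(\sqrt{2d_+-d_+^2}-\sqrt{2d_--d_-^2}\Big).$$
We prove that no causal controller succeeds if $\delta>\delta_*/(1-d_+)$. If $\delta<\delta_*$, $\delta\le1/10$ and $d_+-d_-\le1/15$, a controller with a sufficiently fast spinning beam succeeds from an explicit set of initial states. With such a beam, the closest possible tracking distance is $2\delta^2+O(\delta^4)$. For the band $[d_0/2,3d_0/2]$ with $d_0\le1/15$, a fixed slanted beam already tolerates noise $\sqrt{d_0}/7$, whereas a beam kept near the obstacle normal tolerates only $O(d_0)$.

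## 1 Problem Setup

The planner of Skouloudis and Megretski [1] passes each obstacle in a tracking mode, which points a depth beam sideways and keeps the depth in $[d_0/2,3d_0/2]$. They show that this mode withstands some noise, without bounding how much, and report a practical limit of $d_0/8$ in depth and $1.5^\circ$ in angle. We ask how much noise any tracking mode can withstand.

We use their model, with the speed $v_0$ and the minimum radius of curvature $r_0$ scaled to one. A *scene* is a finite family of obstacles. Each obstacle is a compact region bounded by a simple closed curve $f$ with
$$|\dot f|=1,\qquad \ddot f=wJ\dot f,\qquad |w|\le1,$$
where $w$ is measurable and $J$ is the rotation by $\pi/2$. We orient $f$ so that $n=J\dot f$ is the outward normal.

**Assumption 1.**

1. Points of different obstacles are at least $8/5$ apart.
2. For each boundary point $p$ of an obstacle, the open unit disc centred at $p+n_p$ misses that obstacle. We call it the *exterior disc* at $p$.

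In [1] the first condition is written with the Hausdorff distance. We read it as a bound on the gap between obstacles.

The agent obeys
$$\dot x=v,\qquad \dot v=uJv,\qquad |v|=1,\qquad |u|\le5 .$$
Its beam points at a clockwise angle $\phi$ from $v$, with $|\dot\phi|\le\gamma$. The designer chooses the initial beam direction, and the agent knows $x$, $v$ and $\phi$ exactly.

Let $\ell$ be the distance along the beam to the first obstacle point, and let $\psi$ be the angle between the beam and the boundary there. The sensor adds errors of magnitude at most $\delta$ to $\ell$ and to $\psi$ (in radians). It reports the two results if the perturbed depth is below $4/5$, and reports that nothing is in range otherwise.

A *controller* is any deterministic causal rule for $u$ and $\dot\phi$ whose closed loop has a solution whenever the errors are measurable functions of $(t,x,v,\phi)$. Its solutions are called *runs*.

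Near an obstacle, let $c$ be the agent's distance from it and $f(s)$ the nearest boundary point. Let $\chi$ be the angle from $\dot f(s)$ to $v$, positive when the agent is moving away. We call $(c,\chi)$ the *state*. A *band* is an interval $I=[d_-,d_+]$ with $0\le d_-<d_+\le1/10$, and we write
$$W=d_+-d_-,\qquad q(c)=\sqrt{2c-c^2},\qquad a=q(d_-),\qquad b=q(d_+),\qquad \delta_*=\frac{b-a}{2}.$$

Let $X\subset(0,1/10]\times(-\pi/2,\pi/2)$ be a nonempty set of states. A controller *tracks $I$ from $X$* if there is a time $t_*$ such that every run that starts in $X$, in every scene, is collision-free, has $c(t)\in I$ for $t\ge t_*$, and keeps circling the obstacle ($s(t)\to\infty$). Since the beam may now point anywhere, the band constrains the true distance and not the depth.

The closest earlier work concerns different measurements. Invariant regions for curve tracking under disturbances are constructed in [2, 3], and boundary following with a rigidly mounted beam is treated in [4]. When the tracking error itself is measured with noise $\delta$, sliding mode control gives accuracy of order $\delta$ [5]. Here the controller also chooses what to measure, and this changes the exponent.

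Three of our tools are standard. Lower bounds from two indistinguishable signals appear, for example, in [6]. Controlling the set of all hypotheses consistent with the data is the method of [7]. It is also familiar from laser scanning that a range error along an oblique ray has a small component normal to the surface.

## 2 Control Algorithm

From distance $c$, a ray can be aimed to meet the boundary at a grazing angle of about $\sqrt{2c}$ or less. A depth error $\delta$ along that ray misplaces the boundary by only about $\delta\sqrt{2c}$. Such rays look ahead of the agent, so the idea is to remember their readings until the agent gets there.

In this section bands have $d_->0$ and $W\le1/15$. Put $k=15/4$ and
$$g(\chi)=\frac{1-\cos\chi}{k},\qquad L=c-g(\min(\chi,0)),\qquad U=c+g(\max(\chi,0)).$$
The term $g$ allows for the distance needed to turn parallel to the boundary. The region that we keep invariant, and its two critical edges, are
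$$\mathcal S(I)=\{|\chi|<\pi/2,\ L\ge d_-,\ U\le d_+\},$$
$$E_-=\mathcal S(I)\cap\{\chi\le0,\ L=d_-\},\qquad E_+=\mathcal S(I)\cap\{\chi\ge0,\ U=d_+\}.$$
On $\mathcal S(I)$ we have $c\in I$ and $\cos\chi\ge3/4$, so $|\chi|<\pi/4$.

Our laws choose $u=\pm5$ at the multiples of a period $\tau$ and hold it in between, so their runs exist and are unique. A law *respects $I$ with margin $\epsilon$* if it chooses $u=5$ whenever the state is within $\epsilon$ of $E_-$, and $u=-5$ whenever it is within $\epsilon$ of $E_+$. Distances between states are in the maximum norm.

We use two laws. Neither needs the angle reading.

The **relay** with threshold $\lambda$ chooses $u=5$ if the current depth reading is at most $\lambda$, and $u=-5$ otherwise.

The **scanning law** for $I$ uses the last three units of time. A *candidate* is a scene with a marked obstacle that meets two conditions over that interval:

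- along the path actually flown, it could have produced the recorded depth readings with errors at most $\delta$;
- the state relative to the marked obstacle stayed in $\mathcal S(I)$.

The law chooses $u=5$ if the present state relative to some candidate is within $\epsilon$ of $E_-$, and $u=-5$ otherwise.

### 2.1 Controller Modes

Let $I_0=[10^{-5},1/15]$. The region $\mathcal S(I_0)$ contains a neighbourhood of $(0.06,0)$, the nominal state at which tracking begins in [1]. The algorithm uses a finite sequence of bands $I_0,I_1,\dots,I_N=I$. The beam spins at a constant rate $\gamma$, a multiple of $2\pi/\tau$, and has $\phi=\arcsin(1/100)$ at every sampling instant.

- **Start-up.** Apply the relay with $\lambda=0.24$ for five units of time.
- **Transfer.** For $j=0,\dots,N-1$, apply the scanning law for $I_j$ for five units of time.
- **Tracking.** Apply the scanning law for $I$ from then on.

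## 3 Main Result

**Theorem 1.** *Let $I=[d_-,d_+]$ be a band.*

1. *If $\delta>\delta_*/(1-d_+)$, then no controller tracks $I$, whatever the slew rate $\gamma$ and the initial set $X$.*
2. *If $\delta<\delta_*$, $\delta\le1/10$ and $W\le1/15$, then for a sufficiently large finite $\gamma$ the algorithm of §2.1 tracks $I$ from $\mathcal S(I_0)$.*

For the band $[d_0/2,3d_0/2]$ of [1], both bounds are asymptotic to $\frac{\sqrt3-1}{2}\sqrt{d_0}$ as $d_0\to0$. The depth readings may thus be wrong by many times the distance to the obstacle. Taking $d_-=0$ and solving for $d_+$ gives the following.

**Corollary.** *Let $0<\delta\le1/10$, and let $h(\delta)$ be the infimum of all $d_+$ such that some controller, with some finite slew rate, tracks $[0,d_+]$ from $\mathcal S(I_0)$. Then*
$$1-(1+4\delta^2)^{-1/2}\ \le\ h(\delta)\ \le\ 1-(1-4\delta^2)^{1/2}.$$
*In particular $h(\delta)=2\delta^2+O(\delta^4)$.*

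The square root comes from the direction of the beam. Spinning and memory only improve the constant.

**Theorem 2.**

1. *Let $0<d_0\le1/15$, $I=[d_0/2,3d_0/2]$ and $\delta\le\sqrt{d_0}/7$. Fix the beam at $\phi=\arcsin(\frac32\sqrt{d_0})$. For all small $\tau$, the relay with $\lambda=\frac9{14}\sqrt{d_0}$ tracks $I$ from $\mathcal S(I)$, with $t_*=0$.*
2. *Suppose a controller tracks a band of width $W$, and from time $t_*$ on its beam always meets the boundary within an angle $\psi_m<\pi/2$ of the normal. Then $\delta\le W/(2\cos\psi_m)$.*

The two impossibility statements are proved in §A.4, and Theorem 2(1) follows from Lemmas 1 and 2 of the appendix. It remains to assemble the algorithm.

*Proof of Theorem 1(2).* If $d_-=0$, raise it slightly, keeping $\delta<\delta_*$.

We first join $I$ to $I_0$ by a path of bands with $d_->0$, $W\le1/15$ and $b-a>2\delta$. Slide $I$ down until $d_-\le10^{-5}$, then raise $d_+$ until $W=1/15$. Neither move decreases $b-a$, because $q$ is increasing and concave. Then interpolate linearly to $I_0$. On this last piece $b-a\ge q(1/15)-q(10^{-5})>1/5$.

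Choose $\epsilon$ smaller than every width on the path, and small enough for Lemma 2(b) and for Lemma 4 applied to the path. Choose $\tau\le\epsilon/14$ with $1/\tau$ an integer, and a multiple $\gamma$ of $2\pi/\tau$ large enough for Lemma 4. Pick $I_0,\dots,I_N=I$ on the path so that corresponding endpoints of consecutive bands differ by at most $\epsilon/2$.

By Lemmas 1 and 2(b), the state stays in $\mathcal S(I_0)$ during start-up. Suppose that the stage for $I_j$ begins after three units of time spent in $\mathcal S(I_j)$. The true scene is then a candidate for as long as the state remains in $\mathcal S(I_j)$. Near $E_-$ the scanning law chooses $u=5$ by definition, and near $E_+$ it chooses $u=-5$ by Lemma 4.

Lemma 1 now keeps the state in $\mathcal S(I_j)$. If $j<N$, it also places the state in $\mathcal S(I_{j+1})$ for the last three units of the stage. Induction on $j$ completes the proof. ∎

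These results have some limits. A factor $1/(1-d_+)$ separates the two bounds of Theorem 1. We do not estimate the slew rate or the computation that the scanning law needs. Theorem 1(1) uses angle errors as large as the depth errors, and we do not determine the threshold for a more accurate angle sensor. Finally, the error bound is taken to be independent of the angle of incidence, whereas real range finders often deteriorate at grazing angles.

## 4 Numerical Examples

The table evaluates the bounds for $I=[d_0/2,3d_0/2]$. The entries come from the theorems, not from simulation.

| $d_0$ | tolerated, fixed beam | tolerated, spinning beam | impossible for every controller | impossible under the specification of [1] |
|---|---|---|---|---|
| 0.06 | 0.0349 | 0.0857 | 0.0943 | 0.054 |
| 0.01 | 0.0142 | 0.0363 | 0.0369 | 0.009 |
| 0.001 | 0.0045 | 0.01156 | 0.01159 | 0.0009 |

The tracking mode of [1] is required to keep the depth, and hence $c$, at most $3d_0/2$, with the beam within $\psi_m=0.58$ of the normal. Theorem 2(2) with $W=3d_0/2$ therefore gives $\delta<0.9\,d_0$, which is the last column.

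At the value $d_0=0.06$ used in [1], the optimal noise level lies between $1.42\,d_0$ and $1.58\,d_0$. This is more than eleven times the depth noise $d_0/8=0.0075$ reported there. Conversely, with depth noise $0.0075$ and a fast enough beam, the agent can stay within $1.13\times10^{-4}$ of the obstacle instead of $0.09$.

## A Derivations

In §§A.1–A.3, bands have $d_->0$ and $W\le1/15$. An agent in such a band is at least $3/2$ from every other obstacle, so other obstacles meet none of the segments considered there.

### A.1 Steering

Fix an obstacle. By Assumption 1(2), a point $x$ at distance $c\in(0,1)$ from it has a unique nearest point $f(s)$, and the exterior disc there has centre $x+(1-c)n$. On this region the nearest point is a locally Lipschitz function of $x$ [8, Theorem 4.8]. Differentiating $x=f(s)+cn$ gives, almost everywhere,
$$\dot c=\sin\chi,\qquad \dot\chi=u-w\dot s,\qquad \dot s=\frac{\cos\chi}{1-wc}.\tag{1}$$

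For $u=0$, the bound $-w/(1-wc)\le1/(1+c)$ gives $\frac{d^2}{dt^2}(1+c)^2\le2$. Hence, if a segment $[x,z]$ lies in the region $0<c<1$ and $n$ is the normal at the point nearest to $x$,
$$(1+c(z))^2\le(1+c(x))^2+2(1+c(x))\langle z-x,n\rangle+|z-x|^2.\tag{2}$$

**Lemma 1.** *Let $0<\epsilon<W$ and $\tau\le\epsilon/14$. Suppose the state starts in $\mathcal S(I)$, and the law respects $I$ with margin $\epsilon$ for as long as the state stays there. Then the state never leaves $\mathcal S(I)$, and after two units of time it remains in $\mathcal S([d_-+\epsilon/2,\,d_+-\epsilon/2])$. Moreover, $\dot s>2/3$ on $\mathcal S(I)$.*

*Proof.* For $c\le1/5$, (1) gives $|\dot\chi-u|\le5/4$. The state thus moves by less than $7\tau\le\epsilon/2$ in one period. So $u=5$ at every instant at which it is within $\epsilon/2$ of $E_-$. This covers all states of $\mathcal S(I)$ with $L\le d_-+\epsilon/2$ and $\chi\le\epsilon/2$.

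If $u=5$, then $\dot\chi\ge k$, so for $\chi\le0$ we have $\dot L=(1-\dot\chi/k)\sin\chi\ge0$. For $\chi\ge0$ we have $\dot L=\sin\chi\ge0$ under any control. Thus $L$ cannot decrease while $L\le d_-+\epsilon/2$. Symmetrically, $U$ cannot increase while $U\ge d_+-\epsilon/2$. Both regions are therefore invariant.

While $L<d_-+\epsilon/2$, the angle $\chi$ rises at rate at least $k$ until it reaches $\epsilon/2$, and cannot fall below that value again. From then on $\dot L\ge\sin(\epsilon/2)$. These two phases last less than two units of time in total, and the same holds for $U$. Finally, $\dot s\ge(3/4)/(11/10)>2/3$. ∎

### A.2 Relay

**Lemma 2.** *In each of the following cases the relay respects $I$ with every sufficiently small margin:*

- *(a) the band, beam angle, threshold and noise level of Theorem 2(1);*
- *(b) $I=I_0$, $\phi=\arcsin(1/100)$, $\lambda=0.24$ and $\delta\le1/10$.*

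*Proof.* In both cases $\sigma=\sin\phi\le2/5$, so $\cos\phi\ge0.9$. On either edge, $g=g(\chi)$ lies in $[0,W]$ and
$$\sin^2\chi=kg(2-kg)\ge6.25\,g.\tag{3}$$

*The edge $E_+$.* Here $c=d_+-g$, and (3) gives $\sin(\phi-\chi)\le\sigma-2.25\sqrt g$. Let $o$ be the centre of the exterior disc at the nearest boundary point, and let $y$ be the point of the beam at depth $T$. Then
$$\begin{aligned}1-|y-o|^2&=2c-c^2-T^2-2T(1-c)\sin(\phi-\chi)\\&\ge b^2-T^2-2T\sigma(1-d_+)+4T\sqrt g-2g(1+T\sigma).\end{aligned}$$
This is positive provided that
$$T^2+2T\sigma(1-d_+)<b^2\qquad\text{and}\qquad T\ge\tfrac58\sqrt W,\tag{4}$$
since the first condition forces $T\sigma<1/4$. The segment $[x,y]$ then lies in the exterior disc, so $\ell>T$.

In case (a) take $T=\frac{11}{14}\sqrt{d_0}$. The first condition in (4) reads $\frac{583}{196}-\frac{33}{14}d_+<3-\frac32d_+$, which holds. In case (b) take $T=0.34$, for which it follows from $0.1224<29/225$. In both cases the second condition holds and $T\ge\lambda+\delta$. The relay therefore chooses $u=-5$.

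*The edge $E_-$.* Here $c=d_-+g$. Put $\Sigma=\sin(\phi+|\chi|)$ and let $T\le1/2$. If $\ell>T$, then (2) gives
$$2T(1+c)\Sigma<2c+c^2+T^2\le(1+c)(2c+T^2).$$
Thus $\ell\le T$ whenever
$$2c+T^2<2T\Sigma.\tag{5}$$

In case (a) write $g=\theta d_0$ with $\theta\in[0,1]$, and take $T=\frac12\sqrt{d_0}$. By (3),
$$\Sigma\ge2.25\sqrt g+\sigma(1-\theta/4)\ge(1.5+1.875\,\theta)\sqrt{d_0}.$$
Since $2c+T^2=(1.25+2\theta)d_0$, condition (5) holds.

In case (b) take $T=\Sigma/5\le(\sqrt7/4+0.01)/5<0.14$. As $\phi+|\chi|\le\pi/2$, we have $\Sigma^2\ge\sin^2\chi+\sigma^2$. Hence
$$2T\Sigma-T^2=0.36\,\Sigma^2\ge2.25\,g+3.6\times10^{-5}>2c .$$
In both cases $T\le\lambda-\delta$, so the relay chooses $u=5$.

The edges are compact, and $|y-o|<1$ and (5) are strict inequalities. Both conclusions therefore persist near the edges. ∎

### A.3 Scanning

We show that two candidates never call for opposite turns. If they did, the first obstacle would reach deep into an exterior disc of the second (Lemma 3), and an earlier ray would have told them apart (Lemma 4). We write $y_+=\max(y,0)$.

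**Lemma 3.** *Suppose a pose $(x,v)$ has its state on $E_-$ relative to an obstacle $O_1$, and on $E_+$ relative to an obstacle $O_2$. Let $o$ be the centre of the exterior disc of $O_2$ at the point nearest to $x$. Put $m=(x+o)/2$ and $\Pi(z)=1-|z-o|^2$. Then there is $p\in O_1$ such that either*

- *(a) $p\in[x,m]$, or*
- *(b) $|p-x|\le3/5$ and $\Pi(p)\ge b^2-a^2+(|p-x|-a)_+^2$.*

*Proof.* Assume that $[x,m]$ misses $O_1$. Let $p$ be the point of $O_1$ nearest to $m$, and put $h=|p-m|$ and $r=|p-x|$.

Write the two states as $(c_i,\chi_i)$ and put $g_i=g(\chi_i)$, so that $c_1=d_-+g_1$ and $c_2=d_+-g_2$. The normals at the two points nearest to $x$ make the angle $A=|\chi_1|+|\chi_2|<\pi/2$. By convexity of $1-\cos$ on $[0,\pi/2]$,
$$1-\cos A\ge k(g_1+g_2).$$

Let $\rho=|m-x|=\rho_0+g_2/2$, where $\rho_0=(1-d_+)/2\ge9/20$. Applying (2) to $O_1$ and $[x,m]$ gives
$$(1+h)^2\le(1+c_1+\rho)^2-2\rho(1+c_1)(1-\cos A).$$
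Now use $\sqrt{Y^2-2Z}\le Y-Z/Y$ and $k\rho/(1+\rho)\ge135/116>1.1$ to obtain
$$h\le c_1+\rho-\frac{\rho}{1+\rho}(1-\cos A)\le d_-+\rho_0-0.6\,g_2 .$$
Since $2\rho_0+d_-\le1$ and $g_2\le1/15$,
$$h^2+\rho^2\le2\rho_0^2+d_--0.2\,\rho_0g_2+0.61\,g_2^2\le2\rho_0^2+d_- .$$
The parallelogram law yields
$$|p-o|^2+r^2=2h^2+2\rho^2\le(1-d_+)^2+2d_-=1-b^2+a^2+d_-^2 .$$
Thus $\Pi(p)\ge b^2-a^2+r^2-d_-^2$. Both $r$ and $a$ are at least $d_-$, so $r^2-d_-^2\ge(r-a)_+^2$.

It remains to bound $r$. Let $o'$ be the centre of the exterior disc of $O_1$ at $p$. Then $m=(1-h)p+ho'$ and $|x-o'|\ge1-c_1\ge0.9$, so
$$\tfrac14\ge\rho^2=(1-h)r^2+h|x-o'|^2-h(1-h)\ge(1-h)r^2+h^2-0.19\,h .$$
The polynomial $h^2-0.55h+0.11$ has no real root. Hence $(1-h)r^2<0.36(1-h)$, and $r<3/5$. ∎

**Lemma 4.** *Let $\delta\le1/10$, and let $\mathcal K$ be a compact family of bands with $d_->0$, $W\le1/15$ and $b-a>2\delta$. The following holds for all sufficiently small $\epsilon$. If $I\in\mathcal K$, $\tau\le\epsilon/14$ and the beam spins at a rate $\gamma\ge2\pi/\tau+5+1/d_-$, then there cannot be both a candidate within $\epsilon$ of $E_-$ and a candidate within $\epsilon$ of $E_+$.*

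*Proof.* Suppose there are, with marked obstacles $O_1$ and $O_2$. Let $x$ be the present position, and define $o$ and $\Pi$ as in Lemma 3. Put $\Delta=b-a$ and $\mu=\min(a^2,\Delta b)$. On $\mathcal K$ the numbers $d_-$, $\mu$ and $\Delta-2\delta$ are bounded away from zero. Implied constants depend only on $\mathcal K$ and $\delta$.

Translate each obstacle by at most $\epsilon$ along its normal, and rotate it about $x$ by at most $\epsilon$, so that its state lies exactly on the edge. Apply Lemma 3 and undo the motions. This gives a point $p\in O_1$ satisfying (a) or (b) up to $O(\epsilon)$.

We have $\Pi(x)\ge a^2$. Every position $x'$ of the last three units of time is at least $d_-$ from $O_1$ and at most $d_+$ from $O_2$. Since $O_2$ misses the exterior disc, it follows that
$$|x'-p|\ge d_-,\qquad \Pi(x')\le b^2.\tag{6}$$

*Step 1: choosing a ray.* We find a position $x'$ of the last two units of time such that, with $r'=|p-x'|$ and $\omega=(p-x')/r'$,
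$$r'\le\tfrac35+O(\epsilon),\qquad \Pi(x')\ge\mu,\qquad \Pi(p+\Delta\omega)\ge-O(\epsilon).\tag{7}$$

In case (a) take $x'=x$. Since $\Delta<9/20\le|m-o|$, the point $p+\Delta\omega$ is within $O(\epsilon)$ of $[x,o]$, and (7) holds.

In case (b) follow the path backwards. Stop at the first position $x'$, possibly $x$ itself, at which
$$|x'-p|\ge a\qquad\text{or}\qquad\Pi(x')\le\Delta b .$$
This happens within two units of time. Indeed, in that time the nearest point of $O_2$ covers an arc of length $4/3$, whose chord is at least $2\sin(2/3)>1.2$ by the curvature bound. Two of the agent's positions are thus more than $1$ apart, and one of them is farther than $1/2>a$ from $p$.

If $x'\ne x$, continuity gives $r'\le a$ and $\Pi(x')\ge\Delta b$. Whether or not $x'=x$, the first two conditions of (7) therefore hold, and
$$\Pi(p)\ge b^2-a^2+(r'-a)_+^2-O(\epsilon).\tag{8}$$
Along a unit-speed line, $\Pi$ is a quadratic with leading coefficient $-1$. Hence
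$$\frac{r'}{r'+\Delta}\,\Pi(p+\Delta\omega)=\Pi(p)-Q,\qquad Q=r'\Delta+\frac{\Delta}{r'+\Delta}\,\Pi(x').$$
If $r'<a$, then $\Pi(x')\le\Delta b$, so $Q\le a\Delta+b\Delta=b^2-a^2$. If $r'\ge a$, then by (6)
$$Q\le r'\Delta+\frac{\Delta b^2}{r'+\Delta}=b^2-a^2+\frac{\Delta}{r'+\Delta}(r'-a)^2 .$$
In both cases (8) gives $\Pi(p)-Q\ge-O(\epsilon)$. As $r'\ge d_-$, this proves (7).

*Step 2: the ray separates the candidates.* By (7) and the concavity of $\Pi$,
$$\Pi(p+2\delta\omega)\ge\tfrac12\mu(\Delta-2\delta)-O(\epsilon).$$
The bearing of $p$ relative to $v$ changes at a rate of at most $5+1/d_-$. The beam therefore pointed exactly at $p$ at some moment in the time $\tau$ before the agent reached $x'$. The position $x''$ and beam direction $\omega''$ at that moment are within $O(\epsilon)$ of $x'$ and $\omega$.

For small $\epsilon$, both $x''$ and $p+2\delta\omega''$ lie in the exterior disc $\{\Pi>0\}$, and so does the segment between them. The depth in the second candidate was therefore greater than $|x''-p|+2\delta$. In the first candidate it was at most $|x''-p|$. So the sensor reported a depth of at most $|x''-p|+\delta<4/5$, which the second candidate cannot have produced. This is a contradiction. ∎

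### A.4 Indistinguishable Obstacles

We use two U-shaped obstacles whose channels differ in length by $W$. Let $R\ge1$ and $\Lambda>1$, and put
$$\Gamma_1=(-\infty,0]\times\{0\},\qquad\Gamma_2=(-\infty,W]\times\{0\},\qquad F_i=\{z:\operatorname{dist}(z,\Gamma_i)<R\}.$$
Let $O_1$ be the closed unit neighbourhood of the hairpin curve $\{z:\operatorname{dist}(z,\Gamma_1)=R+1,\ z_1\ge-\Lambda\}$, and let $O_2=O_1\setminus F_2$. Their boundaries consist of segments and circular arcs of radius at least one. The channel $F_1\cap\{z_1\ge-\Lambda\}$ has width $2R\ge2$, so each obstacle on its own satisfies Assumption 1.

A ray from outside $O_1$ has the same depth and angle in both scenes unless it first meets $O_1$ at a point $p_1$ of the *cap* $\{|z|=R,\ z_1>0\}$. In that case it goes on to leave the convex set $F_2$ at a point $p_2$, whose projection on $\Gamma_2$ lies in $[0,W]\times\{0\}$. The unit normals at the two points therefore satisfy
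$$|n_{p_1}-n_{p_2}|\le\frac{|p_2-p_1|+W}{R}.\tag{9}$$

**Lemma 5.** *Let $R=1$, $0\le d_-<d_+\le0.101$ and $D=(b-a)/(1-d_+)$. For a ray that starts in the channel at distance at least $d_-$ from $O_1$, the depths in the two scenes differ by at most $D$, and so do the angles.*

*Proof.* We may assume that the ray meets the cap. Since $q$ is concave and $q'(d_+)=(1-d_+)/b$, we have
$$D\ge W/b>2.2\,W.$$
If $|p_2-p_1|\le W$, then by (9) the angles differ by at most $2\arcsin W<2.2\,W$, and we are done.

This covers the case in which $p_2=(\xi,\pm1)$ with $0\le\xi\le W$. Indeed, $\langle p_2-p_1,p_1\rangle\ge0$ then gives $|p_2-p_1|^2\le|p_2|^2-1=\xi^2$.

So assume that $p_2$ lies on the unit circle about $(W,0)$ and that $|p_2-p_1|>W$. Let $\omega$ be the direction of the ray. Write its line as $\langle z,N\rangle=\beta$ with $|N|=1$ and $\beta\ge0$, and put $\beta'=\beta-WN_1$. Then
$$p_1=\beta N+\sqrt{1-\beta^2}\,\omega,\qquad p_2=(W,0)+\beta'N+\sqrt{1-\beta'^2}\,\omega,$$
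$$|p_2-p_1|=W\omega_1+q(1-\beta')-q(1-\beta).$$
As this exceeds $W$, we have $|\beta'|<\beta$, so $N_1>0$. Hence $\langle z,N\rangle\le0$ on $\Gamma_1$. The ray starts within $1-d_-$ of $\Gamma_1$, so $\beta\le1-d_-$.

Using the concavity of $q$ on $[0,2]$ twice,
$$\begin{aligned}|p_2-p_1|&\le W\sqrt{1-N_1^2}+q(d_-+WN_1)-a\\&\le b-a+\frac Wb\Big(b\sqrt{1-N_1^2}+(1-d_+)N_1-(1-d_+)\Big).\end{aligned}$$
Since $b^2+(1-d_+)^2=1$, the bracket is at most $d_+$ by the Cauchy–Schwarz inequality. Thus $|p_2-p_1|\le b-a+Dd_+=D$.

Finally, $|\beta'|<\beta\le1-d_-$ and $\beta-\beta'\le W$. The angles therefore differ by
$$\arcsin\beta-\arcsin\beta'\le\arcsin(1-d_-)-\arcsin(1-d_+)=\arcsin b-\arcsin a\le D.\qquad∎$$

*Proof of Theorem 1(1).* Suppose a controller tracks $I$ from $X$ with time $t_*$. Choose $d_+'$ slightly above $d_+$, so that the number $D$ of Lemma 5 for $[d_-,d_+']$ is still below $2\delta$. Build $O_1$ and $O_2$ with $R=1$, with $\Lambda>t_*+2$, and with $W'=d_+'-d_-$ in place of $W$. Start the agent in a state of $X$ beside the far tip of one arm.

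Choose the errors as follows. If the depths in the two scenes differ by at most $2\delta$, and so do the angles, move both depths to their average and both angles to their average. Otherwise add no error. These errors are at most $\delta$ in either scene.

Take a run in the first scene. Before time $t_*$, and whenever the agent is outside the channel, a ray that reaches the cap is longer than $1$ and is out of range in both scenes. At all other times Lemma 5 applies. The reports in the two scenes thus always agree, and the run is also a run in the second scene.

The agent keeps circling $O_1$, so at some time after $t_*$ its nearest boundary point is $(1,0)$. It is then at $(1-c,0)$ with $c\ge d_-$. Its distance from $O_2$ is $c+W'\ge d_+'>d_+$, so the controller does not track $I$ in the second scene. ∎

*Proof of Theorem 2(2).* Suppose $2\delta>W/\cos\psi_m$. Choose $W'$ slightly above $W$ with $W'/\cos\psi_m<2\delta$, and build the obstacles with $W'$ and $\Lambda>t_*+2$.

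Since $|p_2|\le R+W'$, we have $\langle p_2-p_1,\,p_1/R\rangle\le W'$. For a ray that meets the cap within $\psi_m$ of the normal, this gives $|p_2-p_1|\le W'/\cos\psi_m<2\delta$. By (9), the angles also differ by less than $2\delta$ once $R$ is large.

The preceding proof now applies with these two estimates in place of Lemma 5. When the agent passes the point $(R,0)$ of $O_1$, its distance from $O_2$ is at least $d_-+W'>d_+$, a contradiction. ∎
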